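# Minimax estimation and selection in Gaussian graphical models with approximate symmetry

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The oracle property of penalized composite likelihood in coloured Gaussian graphical models presumes that the symmetry is exact. We ask how far it can be extended when the concentration matrix is only within a known distance $\delta$, in operator norm, of a well-conditioned coloured model with a bounded number of classes. For $p$ variables and $n\le p$ observations with $n\delta^2\le p^{1-\varepsilon}$, we determine up to constants the minimax risk for the average of every edge class of every colouring. The same quantity is the detection threshold for any class that misses a quarter of the vertices. When $n=o(p)$, the oracle rate for a class of effective rank $r$ is attainable if and only if $\delta=O((nr)^{-1/4})$. Composite likelihood reaches this limit for the between-cluster classes of a clustered network, but in another model it tolerates no more than the square of the limit. The lower bound hides an edge class in a ring of random rotations, along which information contracts at every link.

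## 1. INTRODUCTION

Let $X$ follow a $N_p(0,\Sigma)$ distribution with concentration matrix $\Theta=\Sigma^{-1}$. Two coordinates of $X$ are conditionally independent given the others exactly when the corresponding entry of $\Theta$ vanishes. The RCON models of Højsgaard and Lauritzen (2008) colour the vertices and edges of the resulting graph, and require entries of the same colour to be equal.

Gao and Massam (2012) fitted sparse RCON models by penalized composite likelihood. In fixed dimension they obtained an oracle property: the zero classes are identified and the others are estimated at rate $n^{-1/2}$. Forbes and Lauritzen (2015) studied score matching for the same models, and Li et al. (2020) developed the penalized composite likelihood approach further.

In practice a colouring is an approximation. Gao and Massam obtain theirs by applying $K$-means to 200 genes measured on a few dozen arrays. The average of $\Theta$ over a class remains meaningful when its entries differ. It is the target of their naive estimator, which averages the inverse sample covariance matrix over each class. That estimator does not exist when $n<p$, so one has to rely on the symmetry. How accurate must the symmetry be?

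We answer this for a bounded number of classes and a well-conditioned $\Theta$ lying within a known operator-norm distance $\delta$ of the model. Let $T$ be the adjacency matrix of an edge class. For $n\le p$ and $n\delta^2\le p^{1-\varepsilon}$, with $n$ above a constant depending on $\varepsilon$, the minimax risk for the class total $\operatorname{tr}(T\Theta)$ is of order
$$
\frac{\|T\|_F}{\sqrt n}+\max_{k\ge2}\ \max\Big\{\operatorname{tr}(TB):\ \|B\|\le\delta^k,\ \|B\|_F^2\le \frac{p^{k-1}}{n^k}\Big\}. \tag{1}
$$
The constants depend only on $\varepsilon$, the number of classes and the conditioning. For a class joining two clusters, (1) is a staircase in $\delta$. Stretches proportional to $\delta^2,\delta^3,\dots$ alternate with plateaus on which further asymmetry costs nothing.

The closest earlier results concern scalar functionals in dense regression. Verzelen and Gassiat (2018) established the rate $\sqrt p/n$ for explained variance when the design covariance is known, and an impossibility result when it is not. Kong and Valiant (2018) handled unknown covariance with $U$-statistics whose errors are $(p^{k-1}/n^k)^{1/2}$, and gave lower bounds at constant accuracy. Lu (2026) studies a linear functional when $p/n$ tends to a constant above one. Balakrishnan, Kennedy and Wasserman (2023) showed that a second-order bias is unavoidable for several functionals when an infinite-dimensional nuisance parameter is only known to be near a given one. To our knowledge, matching bounds were not known for shrinking neighbourhoods at the orders $k\ge3$, or for functionals with an arbitrary spectrum.

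Our upper bound builds on the higher-order corrections of Robins et al. (2008) and Kong and Valiant (2018). The main new step is the lower bound. Products of Haar-distributed projections are used by Fanizza, O'Donnell and Wadhwa (2026) for quantum spectrum estimation, where they are analysed through tensor moments. We use a transportation inequality, which also tracks the dependence on $\delta$ and $T$. Bounding a divergence after Gaussian noise by a coupling, and iterating along a chain of channels, are ideas found in Polyanskiy and Wu (2016).

Section 2 gives the model, the estimator and the lower bound. Section 3 works out two examples, and Section 4 treats composite likelihood on clustered networks. Two technical lemmas are proved in the Appendix.

## 2. METHOD

### 2.1 APPROXIMATE SYMMETRY

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. A colouring partitions the vertices into vertex classes and the pairs of distinct vertices into edge classes. Let $d$ be the total number of classes, and let $\mathcal L$ be the $d$-dimensional space of symmetric matrices that are constant on each class. Fix $M\ge2$ and $0<\delta\le1/(2M)$, and put
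$$
\mathcal L_0=\{G\in\mathcal L: M^{-1}I\preceq G\preceq MI\},\qquad
\mathcal P(\delta)=\{\Theta=\Theta^T:\|\Theta-\Theta_0\|\le\delta\text{ for some }\Theta_0\in\mathcal L_0\}.
$$
For $\Theta\in\mathcal P(\delta)$, both $\|\Theta\|$ and $\|\Sigma\|$ are at most $2M$.

We observe independent $X_1,\dots,X_n\sim N_p(0,\Theta^{-1})$, with $2\le n\le p$ throughout. Fix an edge class $E$ with adjacency matrix $T$. Its average is $\theta_E=\operatorname{tr}(T\Theta)/\|T\|_F^2$, which is the usual class parameter under exact symmetry. It is convenient to work with the total, whose minimax risk is
$$
\mathcal R=\inf_{\hat\psi}\sup_{\Theta\in\mathcal P(\delta)}\mathbb E\,|\hat\psi-\operatorname{tr}(T\Theta)|.
$$

Let $\sigma_k=(p^{k-1}/n^k)^{1/2}$, which is nondecreasing in $k$. For a $p\times p$ matrix $A$ with singular values $t_1\ge\dots\ge t_p$, define $\Phi_1(A)=\|A\|_F/\sqrt n$ and, for $k\ge2$,
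$$
\Phi_k(A)=\max_{\|B\|\le\delta^k,\ \|B\|_F\le\sigma_k}\operatorname{tr}(AB)
=\max\Big\{\sum_i t_ib_i:\ 0\le b_i\le\delta^k,\ \sum_i b_i^2\le\sigma_k^2\Big\}. \tag{2}
$$
The two expressions agree by von Neumann's trace inequality. The first shows that $\Phi_k$ is subadditive and does not increase when rows or columns are set to zero. We abbreviate $\Phi_k(T)$ to $\Phi_k$, and call $\Phi_1$ the *oracle rate*.

### 2.2 ESTIMATION OF AN EDGE CLASS

The first $\lfloor n/2\rfloor$ observations are used for a pilot estimate.

**Lemma 1.** *There is an estimator $G\in\mathcal L_0$ such that, for every $\Theta\in\mathcal P(\delta)$,*
$$
\Theta-G=\Delta_1+\Delta_2,\qquad \|\Delta_1\|\le\omega\delta,\qquad\|\Delta_2\|_F\le\omega/\sqrt n,
$$
*where the random variable $\omega\ge1$ satisfies $\mathbb E\,\omega^j\le C(d,M,j)$ for every $j$.*

For a matrix $A$, define
$$
\hat\psi_k(A)=\operatorname{tr}(AG)+\sum_{j=1}^k\ \operatorname*{ave}_{i_1,\dots,i_j}\operatorname{tr}\big\{A(I-GX_{i_1}X_{i_1}^T)\cdots(I-GX_{i_j}X_{i_j}^T)G\big\},
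$$
where the average is over ordered tuples of distinct indices from the remaining observations. For $k=1$ this is the familiar debiasing step (Janková and van de Geer (2015)).

**Lemma 2.** *If $n\ge2k$, then for every $A$ and every $\Theta\in\mathcal P(\delta)$,*
$$
\mathbb E\,|\hat\psi_k(A)-\operatorname{tr}(A\Theta)|\le C(d,M,k)\big(\sigma_k\|A\|_F+\delta^{k+1}\|A\|_*\big).
$$

Both lemmas are proved in the Appendix. Our estimator applies corrections of different orders to different parts of the spectrum of $T$.

**Theorem 3.** *Let $0<\varepsilon\le1$ and $K=\lceil2/\varepsilon\rceil$. If $n\ge2K$ and $n\delta^2\le p^{1-\varepsilon}$, then $\max_{k\ge1}\Phi_k=\max_{k\le K}\Phi_k$ and*
$$
\mathcal R\le C(d,M,\varepsilon)\max_{k\le K}\Phi_k .
$$

*Proof.* Write $T=\sum_i\lambda_iv_iv_i^T$ with $t_i=|\lambda_i|$ nonincreasing. Put $r_1=0$ and $r_k=\min(p,\lfloor\sigma_k^2/\delta^{2k}\rfloor)$ for $k\ge2$. Since $\sigma_k^2/\delta^{2k}=p^{-1}\{p/(n\delta^2)\}^k$, the $r_k$ are nondecreasing and $r_K=p$.

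We claim that, for $k\ge2$,
$$
\delta^k\sum_{i\le r_k}t_i\le\Phi_k,\qquad \sigma_k\tau_k\le\Phi_k,\qquad\text{where }\tau_k=\Big(\sum_{i>r_k}t_i^2\Big)^{1/2}. \tag{3}
$$
For the first inequality, take $b_i=\delta^k$ for $i\le r_k$ in (2). Here and below, unspecified $b_i$ are zero.

For the second, we may assume $\tau_k>0$, so that $r_k+1>\sigma_k^2/\delta^{2k}$. If $\sigma_kt_{r_k+1}\le\delta^k\tau_k$, take $b_i=\sigma_kt_i/\tau_k$ for $i>r_k$. Otherwise $\tau_k\le\sqrt{r_k+1}\,t_{r_k+1}$, and we take $b_i=\sigma_k/\sqrt{r_k+1}$ for $i\le r_k+1$. In both cases $b$ is feasible and $\sum t_ib_i\ge\sigma_k\tau_k$. This proves (3).

For $k>K$, it follows that $\Phi_k\le\delta^K\|T\|_*\le\Phi_K$. Now set
$$
T_k=\sum_{r_k<i\le r_{k+1}}\lambda_iv_iv_i^T,\qquad \hat\psi=\sum_{k=1}^{K-1}\hat\psi_k(T_k).
$$
The $T_k$ sum to $T$. By (3) and the definition of $\Phi_1$, we have $\sigma_k\|T_k\|_F\le\Phi_k$ and $\delta^{k+1}\|T_k\|_*\le\Phi_{k+1}$. Lemma 2 completes the proof. $\square$

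### 2.3 LOWER BOUNDS

Let $\mu$ be Haar measure on $SO(m)$, $m\ge4$. With the metric induced by the Frobenius inner product, this group has Ricci curvature $(m-2)/4$ (Meckes (2019), Chapter 5). We use two consequences of the theorems of Bakry and Émery (1985) and Otto and Villani (2000).

* **(T)** For every probability measure $\nu$ on $SO(m)$, there is a coupling of $U\sim\nu$ and $U'\sim\mu$ with $\mathbb E\|U-U'\|_F^2\le8\operatorname{KL}(\nu\,\|\,\mu)/(m-2)$.
* **(P)** A function of finitely many independent Haar rotations that is $L$-Lipschitz in the joint Frobenius norm has variance at most $4L^2/(m-2)$.

The next lemma shows that an asymmetry of size $\delta$, spread over $k-1$ groups of other variables, can conceal a perturbation $B$ of the concentration matrix.

**Lemma 4.** *Let $k\ge2$ and let $m\ge4$ be even. Partition the vertices into $W_0,\dots,W_{k-1}$, with $|W_0|\ge m$ and $|W_j|=m$ for $j\ge1$. Let $B$ be a symmetric matrix on $W_0$ with rank at most $m$ and $\|B\|\le(\delta/5)^k$. Then there are symmetric matrices $\Theta_+$ and $\Theta_-$ with the following properties.*

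*(a) $\|\Theta_\pm-I\|\le\delta$. The $W_0\times W_0$ block of $\Theta_+$ is $I$, and that of $\Theta_-$ is $I+B$.*

*(b) Let $O=\operatorname{diag}(I,V_1,\dots,V_{k-1})$, with independent $V_j\sim\mu$. Let $\mathbb P_\pm$ be the marginal law of the sample when the concentration matrix is $O\Theta_\pm O^T$. Then*
$$
\operatorname{TV}(\mathbb P_+,\mathbb P_-)^2\le2n\|B\|_F^2\,(33n/m)^{k-1}.
$$

*Proof.* Choose an $m$-dimensional subspace of $\mathbb R^{W_0}$ containing the range of $B$. On its orthogonal complement in $\mathbb R^{W_0}$, let the variables be standard normal and independent of everything else. This reduces the problem to $k$ blocks of dimension $m$.

*Step 1: the two matrices.* Put $\rho=\delta/5\le1/20$. Let $P$ be the tridiagonal matrix of order $k-1$ with diagonal entries $1$ and adjacent entries $\rho$, and let $h=(P^{-1})_{1,k-1}$. The cofactor formula and Hadamard's inequality give $|h|=\rho^{k-2}/\det P\ge\rho^{k-2}$. Define
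$$
\Gamma=-\frac{B(I+B)^{-1}}{4\rho h},\qquad C_\pm=e_1\otimes\Gamma\pm\rho\,e_{k-1}\otimes I,\qquad
\Omega=I+C_+^T(P^{-1}\otimes I)C_+,
$$
$$
\Sigma_\pm=\begin{pmatrix}\Omega&C_\pm^T\\ C_\pm&P\otimes I\end{pmatrix},\qquad\Theta_\pm=\Sigma_\pm^{-1}.
$$
The Schur complement of $P\otimes I$ equals $I$ in $\Sigma_+$, and equals $I+4\rho h\Gamma=(I+B)^{-1}$ in $\Sigma_-$. Hence both matrices are positive definite, and the leading blocks of $\Theta_\pm$ are as stated.

Since $\|(I+B)^{-1}\|\le2$,
$$
\|\Gamma\|\le\rho/2,\qquad\|\Gamma\|_F\le\|B\|_F/(2\rho^{k-1}). \tag{4}
$$
Thus $\|C_\pm\|\le3\rho/2$. Also $\|P-I\|\le2\rho$, so $\|\Omega-I\|\le5\rho^2/2\le2\rho$. It follows that $\|\Sigma_\pm-I\|\le7\rho/2$ and
$$
\|\Theta_\pm-I\|\le\frac{7\rho/2}{1-7\rho/2}\le\delta .
$$
This proves (a).

*Step 2: a more informative experiment.* Given rotations $U_1,\dots,U_k$, take $k$ independent Gaussian pairs $(a_j,b_j)$, with $N_m(0,I)$ marginals and
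$$
\operatorname{cov}(b_1,a_1)=2U_1\Gamma,\qquad\operatorname{cov}(b_j,a_j)=2\rho U_j\quad(2\le j\le k).
$$
With an independent $\zeta\sim N_m(0,\Omega-I)$, join the pairs in a ring:
$$
Y_0=\frac{b_k+a_1}{\sqrt2}+\zeta,\qquad Y_j=\frac{b_j+a_{j+1}}{\sqrt2}\quad(1\le j\le k-1).
$$
Write $V_j=U_j\cdots U_1$. Let $U_1,\dots,U_{k-1}$ be independent with law $\mu$, and choose $U_k$ so that $V_k=\pm I$. Both signs are possible because $m$ is even. Then $V_1,\dots,V_{k-1}$ are also independent with law $\mu$.

Condition on the rotations and put $Y_j'=V_j^TY_j$. Each $Y_j'$ has covariance $I$, and $Y_0$ has covariance $\Omega$. The cross-covariances arise as follows:

* pair $1$ contributes $\Gamma$ to $\operatorname{cov}(Y_1',Y_0)$;
* pair $j$, for $2\le j\le k-1$, contributes $\rho V_j^TU_jV_{j-1}=\rho I$ to $\operatorname{cov}(Y_j',Y_{j-1}')$;
* pair $k$ contributes $\rho U_kV_{k-1}=\pm\rho I$ to $\operatorname{cov}(Y_0,Y_{k-1}')$.

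Therefore $(Y_0,\dots,Y_{k-1})$ has covariance $O\Sigma_\pm O^T$.

Let $Z_j$ consist of $n$ conditionally independent copies of $(a_j,b_j)$. The randomized map from $(Z_1,\dots,Z_k)$ to the sample involves neither the rotations nor the sign. It is therefore enough to bound the total variation distance between the two laws of $(Z_1,\dots,Z_k)$.

*Step 3: contraction at one link.* For $j\ge2$, let $\Lambda_U$ be the law of $Z_j$ given $U_j=U$, and write $\Lambda_\nu=\int\Lambda_U\,d\nu(U)$. Given $a_j$, the vector $b_j$ is $N_m(2\rho Ua_j,(1-4\rho^2)I)$. Hence
$$
\operatorname{KL}(\Lambda_U\,\|\,\Lambda_{U'})=\frac{2n\rho^2}{1-4\rho^2}\|U-U'\|_F^2 .
$$
Average over the coupling in (T) and use the joint convexity of the divergence. For every $\nu$ this gives
$$
\operatorname{KL}(\Lambda_\nu\,\|\,\Lambda_\mu)\le\frac{16n\rho^2}{(1-4\rho^2)(m-2)}\operatorname{KL}(\nu\,\|\,\mu)\le\eta\operatorname{KL}(\nu\,\|\,\mu),\qquad\eta=\frac{33n\rho^2}{m}. \tag{5}
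$$

*Step 4: going round the ring.* Let $Q_j$ be the law of $(Z_1,\dots,Z_j)$ when $U_1,\dots,U_j$ are independent with law $\mu$. For $H\in SO(m)$, let $Q_j^H$ be the law when $U_j$ is replaced by $HV_{j-1}^{-1}$, where $V_0=I$. Then
$$
\mathcal I_j=\int\operatorname{KL}(Q_j^H\,\|\,Q_j)\,d\mu(H)
$$
is the mutual information between $V_j$ and $(Z_1,\dots,Z_j)$ under independent rotations.

Fix $j\ge2$ and $H$. Under both $Q_j^H$ and $Q_j$, the past $(Z_1,\dots,Z_{j-1})$ has law $Q_{j-1}$. Given the past, $Z_j$ has law $\Lambda_\mu$ under $Q_j$. Under $Q_j^H$ it has law $\Lambda_\nu$, where $\nu$ is the conditional law of $HV_{j-1}^{-1}$ given the past.

The bijection $V\mapsto HV^{-1}$ preserves $\mu$, so $\mathbb E\operatorname{KL}(\nu\,\|\,\mu)=\mathcal I_{j-1}$. The chain rule and (5) give, for every $H$,
$$
\operatorname{KL}(Q_j^H\,\|\,Q_j)=\mathbb E\operatorname{KL}(\Lambda_\nu\,\|\,\Lambda_\mu)\le\eta\,\mathcal I_{j-1}. \tag{6}
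$$
In particular, $\mathcal I_j\le\eta\,\mathcal I_{j-1}$.

Replacing $Q_1$ by the standard normal law can only increase the integral defining $\mathcal I_1$. By (4),
$$
\mathcal I_1\le-\frac n2\log\det(I-4\Gamma^2)\le4n\|\Gamma\|_F^2\le\frac{n\|B\|_F^2}{\rho^{2k-2}} .
$$
Iterating (6) yields
$$
\operatorname{KL}(Q_k^{\pm I}\,\|\,Q_k)\le\eta^{k-1}\mathcal I_1\le n\|B\|_F^2(33n/m)^{k-1}.
$$
Pinsker's inequality and the triangle inequality prove (b). $\square$

To describe selection, consider the following hypotheses within $\mathcal P(\delta)$:
$$
H_0:\ \Theta_{ij}=0\text{ for all }(i,j)\in E,\qquad H_1(t):\ |\operatorname{tr}(T\Theta)|\ge t .
$$
The *error* of a test is the sum of its largest error probabilities under the two hypotheses.

**Theorem 5.** *For every $k\ge1$ there is a constant $c_k>0$, depending only on $k$, such that the following hold for every colouring and every edge class, provided $p\ge16k$.*

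*(a) $\mathcal R\ge c_k\Phi_k$.*

*(b) If at least $p/4$ vertices meet no edge of $E$, then every test of $H_0$ against $H_1(c_k\Phi_k)$ has error at least $1/2$.*

*Proof.* For any two laws $\mathbb P_\pm$, any numbers $x_\pm$ and any estimator $\hat\psi$,
$$
\mathbb E_+|\hat\psi-x_+|+\mathbb E_-|\hat\psi-x_-|\ge|x_+-x_-|\,\{1-\operatorname{TV}(\mathbb P_+,\mathbb P_-)\}. \tag{7}
$$
Likewise, the two error probabilities of any test between $\mathbb P_+$ and $\mathbb P_-$ sum to at least $1-\operatorname{TV}(\mathbb P_+,\mathbb P_-)$.

For $k=1$, compare $I$ with $I+B$, where $B=T/(2\sqrt n\|T\|_F)$. Both lie in $\mathcal L_0$, and their class totals differ by $\Phi_1/2$. The divergence between the two sample laws is
$$
\tfrac n2\{\operatorname{tr}B-\log\det(I+B)\}\le\tfrac n2\|B\|_F^2=\tfrac18,
$$
so their total variation distance is at most $1/4$. This proves both parts for $k=1$, and gives $\mathcal R\ge\Phi_1/6$.

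Now let $k\ge2$ and $m=2\lfloor p/(8k)\rfloor$. Then $m\ge4$ and $p/(8k)\le m\le p/(4k)$.

Split the vertices into three parts, each of size at least $p/4$. Then $T$ is the sum of nine blocks, one of which has $\Phi_k$-value at least $\Phi_k/9$. The rows and columns of that block avoid one of the parts. Place $W_1,\dots,W_{k-1}$ inside this part, and let $W_0$ contain all other vertices. The restriction $T'$ of $T$ to $W_0\times W_0$ then satisfies $\Phi_k(T')\ge\Phi_k/9$.

Write $T'=\sum_i\lambda_iv_iv_i^T$, with $v_i$ supported on $W_0$ and $|\lambda_i|$ nonincreasing. Let $(b_i)$ be a nonincreasing maximizer in (2) for $T'$, and put
$$
B=\gamma_k\sum_{i\le m}\operatorname{sign}(\lambda_i)\,b_i\,v_iv_i^T,\qquad\gamma_k=(264k)^{-k/2}.
$$
The products $|\lambda_i|b_i$ are nonincreasing, so
$$
\operatorname{tr}(TB)\ge\gamma_k\frac mp\Phi_k(T')\ge\frac{\gamma_k\Phi_k}{72k}. \tag{8}
$$
Since $\|B\|\le(\delta/5)^k$ and $\|B\|_F\le\gamma_k\sigma_k$, Lemma 4 applies and gives
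$$
\operatorname{TV}(\mathbb P_+,\mathbb P_-)^2\le2\gamma_k^2(33p/m)^{k-1}\le1/4 .
$$
Every matrix $O\Theta_\pm O^T$ belongs to $\mathcal P(\delta)$, because $I\in\mathcal L_0$.

It remains to locate the random class totals. As $\operatorname{tr}T=0$, they are
$$
\psi_\pm=\operatorname{tr}\{TO(\Theta_\pm-I)O^T\}.
$$
Averaging over the rotations annihilates the off-diagonal blocks of $O(\Theta_\pm-I)O^T$. It turns the diagonal blocks on $W_1,\dots,W_{k-1}$ into multiples of the identity. Since $T$ has zero diagonal, $\mathbb E\psi_+=0$ and $\mathbb E\psi_-=\operatorname{tr}(TB)$.

As a function of the rotations, $\psi_\pm$ is $2\delta\|T\|_F$-Lipschitz. By (P), $\delta\le1/4$ and $n\le p$,
$$
\operatorname{var}(\psi_\pm)\le\frac{16\delta^2\|T\|_F^2}{m-2}\le16k\,\Phi_1^2 .
$$
Applying (7) with $x_\pm=\mathbb E\psi_\pm$, and then (8), we obtain
$$
2\mathcal R+8\sqrt k\,\Phi_1\ge\frac{\gamma_k\Phi_k}{144k}.
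$$
Together with $\Phi_1\le6\mathcal R$, this proves (a).

For (b), place $W_1,\dots,W_{k-1}$ among the vertices that meet no edge of $E$, so that $T'=T$. By Lemma 4(a), every $O\Theta_+O^T$ satisfies $H_0$, and every $O\Theta_-O^T$ has class total exactly $\operatorname{tr}(TB)$. The result follows from (8) and the bound on total variation. $\square$

Under the assumptions of Theorem 3, and with $p\ge16K$, the two theorems give $\mathcal R\asymp\max_k\Phi_k$, which is (1).

By Markov's inequality, the test that rejects when $|\hat\psi|>t/2$ has error at most $C\max_k\Phi_k/t$. Thus (1) is also the detection threshold for the classes in Theorem 5(b). The lower bounds for $k\ge2$ use only matrices within $\delta$ of the identity, so they do not come from poor conditioning.

### 2.4 THE RANGE OF THE ORACLE RATE

Say that $E$ has *effective rank* $r\in\{1,\dots,p\}$, with constant $\kappa$, if the singular values of $T$ satisfy
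$$
\kappa^{-1}\sqrt r\,\|T\|_F\le\sum_{i\le r}t_i\qquad\text{and}\qquad\|T\|_*\le\kappa\sqrt r\,\|T\|_F .
$$
The class of all edges between two clusters, or within one cluster, has $r=1$ and $\kappa=2$. A class of maximum degree $D$ that meets $v$ vertices has $r=v$ and $\kappa=D$. Indeed, its rank is at most $v$, and $\|T\|_*\ge\|T\|_F^2/D\ge\sqrt v\,\|T\|_F/D$.

**Corollary 6.** *Suppose that $E$ has effective rank $r$, and that $d$, $M$ and $\kappa$ are bounded.*

*(a) For fixed $\varepsilon$, under the assumptions of Theorem 3 and with $p\ge16K$,*
$$
\frac{\mathcal R}{\|T\|_F}\asymp\frac1{\sqrt n}+\max_{k\ge2}\min\big(\sqrt r\,\delta^k,\ \sigma_k\big).
$$

*(b) Along any sequence with $n/p\to0$, we have $\mathcal R=O(\Phi_1)$ if and only if $\delta=O((nr)^{-1/4})$.*

*Proof.* For $k\ge2$ we have $\Phi_k\le\min(\delta^k\|T\|_*,\sigma_k\|T\|_F)$. In the other direction, take $b_i=\min(\delta^k,\sigma_k/\sqrt r)$ for $i\le r$ in (2). It follows that $\Phi_k$ is within a factor $\kappa$ of $\|T\|_F\min(\sqrt r\,\delta^k,\sigma_k)$. This gives (a).

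For (b), Lemma 2 with $k=1$ and Theorem 5 with $k=2$ give
$$
c\min\big(\sqrt{nr}\,\delta^2,\sqrt{p/n}\big)\le\mathcal R/\Phi_1\le C\big(1+\sqrt{nr}\,\delta^2\big).\qquad\square
$$

## 3. NUMERICAL EXAMPLES

Both examples are calculations and involve no simulation.

The first shows that composite likelihood can fall short of Corollary 6(b). With $S=n^{-1}\sum_iX_iX_i^T$, the unpenalized criterion of Gao and Massam is proportional to
$$
\ell_c(\Theta)=\sum_{j=1}^p\Big\{-\log\Theta_{jj}+\frac{(\Theta S\Theta)_{jj}}{\Theta_{jj}}\Big\}. \tag{9}
$$
Let $p$ be a multiple of four. Take one vertex class, a matching $E$ that covers half the vertices, and one class containing all remaining pairs. Let $\Theta$ be $I+T/2$, with $\delta$ added to the diagonal entry of every unmatched vertex. The oracle estimator knows that the remaining pairs are zero, and minimizes (9) over $\alpha I+\beta T$.

Let $s_1$ and $s_2$ be the average sample variances of the matched and unmatched vertices. Let $s_3$ be the average sample covariance on $E$. Then
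$$
\frac{\ell_c}{p}=-\log\alpha+\frac{\alpha(s_1+s_2)}2+\beta s_3+\frac{\beta^2s_1}{2\alpha},
\qquad
\hat\beta=\frac{-2s_3}{s_1(s_1+s_2)-s_3^2}.
$$
The vector $(s_1,s_2,s_3)$ equals $(4/3,\,1/(1+\delta),\,-2/3)+O_p((np)^{-1/2})$. Since $\theta_E=1/2$,
$$
\hat\beta-\theta_E=\frac{\delta}{4+2\delta}+O_p\big((np)^{-1/2}\big).
$$
Composite likelihood therefore keeps the oracle rate only if $\delta=O((np)^{-1/2})$. Here $r=p/2$. When $n=o(p)$, Corollary 6 shows that the tolerance can be raised to $(np)^{-1/4}$ and no further.

The second example displays the staircase. Take a between-cluster class in a network with a fixed number of clusters, with $p\asymp n^{5/4}$ and $\delta=n^{-a}$. Table 1 lists the exponent $e$ for which the worst-case risk is of order $\|T\|_F\,n^{-e}$. The entries follow from Corollary 6(a) and from Proposition 7 below.

**Table 1.** Risk exponents for a between-cluster class when $p\asymp n^{5/4}$.

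| range of $a$ | minimax | composite likelihood |
|---|---|---|
| $a\ge1/4$ | $1/2$ | $1/2$ |
| $3/16\le a\le1/4$ | $2a$ | $2a$ |
| $1/8\le a\le3/16$ | $3/8$ | $2a$ |
| $1/12\le a\le1/8$ | $3a$ | $2a$ |
| $1/16\le a\le1/12$ | $1/4$ | $2a$ |
| $1/32\le a\le1/16$ | $4a$ | $2a$ |
| $1/40\le a\le1/32$ | $1/8$ | $2a$ |
| $0<a\le1/40$ | $5a$ | $2a$ |

## 4. APPLICATION TO CLUSTERED NETWORKS

Consider the type of colouring that Gao and Massam use for their gene expression data. There are $q$ clusters, each of size at least two. Each cluster is a vertex class, and each unordered pair of clusters, equal or distinct, is an edge class. Let $\hat\Theta$ minimize (9) over the matrices in $\mathcal L$ with positive diagonal.

**Proposition 7.** *Let $n\ge q+4$, and let $E$ join two distinct clusters. With constants depending only on $q$ and $M$,*
$$
\sup_{\Theta\in\mathcal P(\delta)}\mathbb E\,|\operatorname{tr}\{T(\hat\Theta-\Theta)\}|\asymp\|T\|_F\,(n^{-1/2}+\delta^2).
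$$
*If $p\ge32$ and $\delta^2\le\sqrt p/n$, this is the minimax order. If $\delta\to0$ and $n\delta^2/\sqrt p\to\infty$, its ratio to $\mathcal R$ tends to infinity.*

*Proof.* The space $\mathcal L$ consists of the symmetric matrices that are invariant under permutations within clusters. Let $\bar S$ be the average of $S$ over these permutations. It is almost surely positive definite.

The second terms in (9) sum to $\operatorname{tr}\{\Theta\operatorname{diag}(\Theta)^{-1}\Theta S\}$. For $\Theta\in\mathcal L$, the matrix multiplying $S$ is invariant, so $S$ may be replaced by $\bar S$. The $j$th summand of (9) then depends only on column $j$ of $\Theta$, and is uniquely minimized by column $j$ of $\bar S^{-1}$. Since $\bar S^{-1}\in\mathcal L$, we have $\hat\Theta=\bar S^{-1}$. Forbes and Lauritzen (2015) prove the analogous identity for score matching.

Let $J$ have the normalized cluster indicators $u_1,\dots,u_q$ as columns, and complete it to an orthogonal matrix $(J,J_\perp)$. Every element of $\mathcal L$ is block diagonal in this basis, so $J^T\hat\Theta J=(J^TSJ)^{-1}$. If $E$ joins clusters $a$ and $b$, then $\operatorname{tr}(T\Theta)=\sqrt2\,\|T\|_F\,u_a^T\Theta u_b$.

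The matrix $nJ^TSJ$ is Wishart of order $q$. As $n\ge q+4$, the matrix $(J^TSJ)^{-1}$ has bounded second moments. The Cauchy–Schwarz inequality then gives
$$
\mathbb E\|(J^TSJ)^{-1}-(J^T\Sigma J)^{-1}\|\le Cn^{-1/2}.
$$
Moreover,
$$
(J^T\Sigma J)^{-1}=J^T\Theta J-J^T\Theta J_\perp(J_\perp^T\Theta J_\perp)^{-1}J_\perp^T\Theta J. \tag{10}
$$
Since $\|J_\perp^T\Theta J\|\le\delta$, the last term has norm at most $2M\delta^2$. This proves the upper bound.

For the lower bound, the term $n^{-1/2}$ follows from $\mathcal R\ge\Phi_1/6$. Next take $\Theta=I+\delta(wu^T+uw^T)$, where $u=(u_a+u_b)/\sqrt2$ and $w$ is a unit vector with $J^Tw=0$. The class total is zero, while entry $(a,b)$ of (10) is $-\delta^2/2$. Because
$$
\mathbb E(J^TSJ)^{-1}=\frac n{n-q-1}(J^T\Sigma J)^{-1},
$$
the absolute bias is at least $\|T\|_F\,\delta^2/\sqrt2$.

If $\delta^2\le\sigma_2=\sqrt p/n$, then $\Phi_2\ge\delta^2\|T\|_F/\sqrt2$, and Theorem 5 gives optimality. Under the last assumption of the proposition, Lemma 2 with $k=2$ gives $\mathcal R\le C\|T\|_F(\sigma_2+\delta^3)=o(\|T\|_F\,\delta^2)$. $\square$

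In particular, when $n\le\sqrt p$, composite likelihood is minimax up to a constant for between-cluster classes at every admissible $\delta$, and it does not need to know $\delta$.

## 5. CONCLUSION

For $n=o(p)$, a bounded number of colours and a class of effective rank $r$, the oracle rate extends to asymmetries of order $(nr)^{-1/4}$ and to no larger ones. Beyond this point, (1) gives the best possible accuracy when $n\delta^2\le p^{1-\varepsilon}$. Since the lower bound applies to all estimators, it cannot be avoided by changing the penalty or by returning to the full likelihood.

Our estimator uses $\delta$ and $M$, and we have not studied the cost of computing its pilot. The constants deteriorate as $\varepsilon\to0$, so the bounds need not match when $p/n$ and $1/\delta$ both grow more slowly than every power of $p$.

## APPENDIX

**Proof of Lemma 1.** We use a minimum distance estimator in the spirit of Donoho and Liu (1988). On $p\times p$ matrices define the norm
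$$
\|A\|_\sharp=\delta\|A\|_*+n^{-1/2}\|A\|_F .
$$
Its dual norm $\|\Delta\|_\flat$ is the least $t$ for which $\Delta=\Delta_1+\Delta_2$ with $\|\Delta_1\|\le t\delta$ and $\|\Delta_2\|_F\le t/\sqrt n$.

The $\flat$-unit sphere of $\mathcal L$ has a $1/2$-net with at most $5^d$ points. Choosing a norming functional for each point gives a set $\mathcal N$ of at most $5^d$ matrices with $\|A\|_\sharp=1$ such that
$$
\|\Delta\|_\flat\le2\max_{A\in\mathcal N}|\operatorname{tr}(A\Delta)|\qquad\text{for all }\Delta\in\mathcal L .
$$

Let $S_1$ be the average of $X_iX_i^T$ over the first $\lfloor n/2\rfloor$ observations. Let $G$ be a measurable minimizer, over the compact set $\mathcal L_0$, of
$$
L(G)=\max_{A\in\mathcal N,\ G'\in\mathcal L_0}|\operatorname{tr}\{A(I-GS_1)G'\}| .
$$
Choose $\Theta_0\in\mathcal L_0$ with $\|\Theta-\Theta_0\|\le\delta$, and put
$$
w=\max_{A\in\mathcal N,\ G_1,G_2\in\mathcal L_0}|\operatorname{tr}\{AG_1(S_1-\Theta_0^{-1})G_2\}| .
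$$
Then $L(G)\le L(\Theta_0)\le w$. The identity
$$
\Theta_0-G=(I-GS_1)\Theta_0+G(S_1-\Theta_0^{-1})\Theta_0
$$
gives $|\operatorname{tr}\{A(\Theta_0-G)\}|\le2w$ for all $A\in\mathcal N$. Hence $\|\Theta-G\|_\flat\le\omega:=1+4w$.

To bound $w$, write $S_1-\Theta_0^{-1}=(\Sigma-\Theta_0^{-1})+(S_1-\Sigma)$. We have $\|\Sigma-\Theta_0^{-1}\|\le2M^2\delta$ and $\delta\|A\|_*\le1$, so the first term contributes at most $2M^4$.

For the second term, take an Auerbach basis $F_1,\dots,F_d$ of $\mathcal L$ in the operator norm. Then $\|F_a\|=1$, and the coefficients of any element of $\mathcal L_0$ are at most $M$ in absolute value. The contribution is therefore at most
$$
M^2\sum_{A\in\mathcal N}\sum_{a,b}|\operatorname{tr}\{F_bAF_a(S_1-\Sigma)\}| .
$$
Each trace is a centred quadratic polynomial in Gaussian variables. Its variance is at most $2\|\Sigma\|^2\|A\|_F^2/\lfloor n/2\rfloor\le24M^2$. By Gaussian hypercontractivity, each of its moments is bounded in terms of $M$ and the order of the moment. $\square$

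**Proof of Lemma 2.** Condition on the pilot sample, and put $R=I-G\Sigma=(\Theta-G)\Sigma$. Then $\|R\|\le1+2M^2$. Constants below depend only on $M$ and $k$.

*Bias.* The conditional mean of $\hat\psi_k(A)$ is
$$
\sum_{j=0}^k\operatorname{tr}(AR^jG)=\operatorname{tr}(A\Theta)-\operatorname{tr}(AR^{k+1}\Theta).
$$
By Lemma 1, $R=R_1+R_2$ with $\|R_1\|\le2M\omega\delta\le\omega$ and $\|R_2\|_F\le2M\omega/\sqrt n$. From
$$
R^{k+1}=R_1^{k+1}+\sum_{a=0}^kR^aR_2R_1^{k-a}
$$
we obtain
$$
|\operatorname{tr}(AR^{k+1}\Theta)|\le C\omega^{k+1}\big(\delta^{k+1}\|A\|_*+\sigma_1\|A\|_F\big). \tag{11}
$$

*Variance.* Put $\xi_i=X_iX_i^T-\Sigma$, and expand each factor $I-GX_iX_i^T=R-G\xi_i$. The centred estimator is a sum of at most $2^{k+1}$ terms of the form
$$
\operatorname*{ave}_{i_1,\dots,i_l}\operatorname{tr}(A_0\xi_{i_1}A_1\xi_{i_2}\cdots A_{l-1}\xi_{i_l}),\qquad1\le l\le k, \tag{12}
$$
where $\|A_0\|_F\le C\|A\|_F$ and $\|A_a\|\le C$ for $a\ge1$.

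For any fixed matrix $F$, the Gaussian fourth-moment formula gives
$$
\mathbb E\{\operatorname{tr}(F\xi_i)\}^2\le2\|\Sigma\|^2\|F\|_F^2,\qquad
\mathbb E\|F\xi_i\|_F^2\le(p+1)\|\Sigma\|^2\|F\|_F^2 .
$$
The second inequality uses $\mathbb E\,\xi_i^2=\Sigma^2+\operatorname{tr}(\Sigma)\Sigma$. Apply the first inequality to $\xi_{i_l}$, and then the second to $\xi_{i_{l-1}},\dots,\xi_{i_1}$ in turn. Each summand of (12) then has second moment at most $Cp^{l-1}\|A\|_F^2$.

Summands with different index sets are uncorrelated. With $N=\lceil n/2\rceil\ge k$, the variance of (12) is thus at most
$$
\binom Nl^{-1}Cp^{l-1}\|A\|_F^2\le C'\sigma_l^2\|A\|_F^2\le C'\sigma_k^2\|A\|_F^2 .
$$
Combining this with (11), and averaging over the pilot sample with Lemma 1, proves the result. $\square$
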